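# Worst-Case Optimality of Fair Classifiers under Covariate Shift: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a fair classifier trained on invariant features has the smallest worst-case error over unseen domains. Singh, Singh, Mhasawade and Chunara state such a guarantee, and argue through a characterization of optimal fair classifiers as threshold rules. We show that the statement is false as printed, for each of the three fairness metrics it covers. We then prove a corrected theorem by holding the unstable features constant and applying Fubini's theorem. The proof needs neither the threshold characterization nor a density condition, and it also covers equalized odds. When the selected features include the sensitive attribute, it gives the original conclusion for fixed group proportions and identifies the optimal classifier when the proportions vary. We also determine exactly when the originally proposed classifier remains optimal in that case.

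## 1 Introduction

A classifier that is fair and accurate at the hospital where it was trained may be neither at the next one. One safeguard is to use only features whose relation to the outcome, and whose distribution within each sensitive group, stay the same across sites. Singh et al. [1] propose to select such features and then solve an ordinary fair learning problem on the source data. Their main result, Theorem 1 of [1], asserts that no fair classifier has smaller worst-case error, even one that uses all the features.

This assertion combines two claims. The first is that discarding the other features costs nothing in the worst case. The second is that, among classifiers built on the selected features, minimizing source error also minimizes worst-case error. The first claim has a very short proof, provided the sensitive attribute is among the selected features. The second fails when group proportions can change, which the assumptions of [1] permit.

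**Our contributions.** We do not prove the statement of [1] verbatim, because it has counterexamples (Proposition 1). We prove a corrected statement (Theorem 1) that allows the same family of target distributions, every fairness tolerance, and one more fairness metric. The proof rests on one observation: a classifier that is fair in every domain stays fair when its unstable inputs are fixed at almost any value. From the theorem we derive a necessary and sufficient condition for the printed conclusion when the sensitive attribute is selected (Proposition 2). The complete proof of Theorem 1 is Appendix B, which uses nothing from the other appendices.

## 2 Related work

**Fairness.** Optimal classifiers under a parity constraint use group-specific thresholds [2, 3], and these thresholds depend on the group sizes [4]. This dependence drives our first counterexample, which we verify by the Neyman–Pearson argument, as in [4]. Minimizing the largest group error is the objective of minimax group fairness [5, 6]. The principle that an optimal rule with equal risks is minimax is classical, and appears in this context in [5].

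**Domain adaptation.** Rojas-Carulla et al. [7, Theorem 4] prove worst-case optimality of invariant prediction for squared loss. Kühne, Schur and Peters [8, Proposition 15] extend this to losses that are strictly consistent for the mean. Neither result involves fairness constraints. The adversary that makes the unstable features independent of everything else comes from [7] and is reused in [1]. We use it too, and additionally let it concentrate those features on a chosen set.

**Fairness and domain adaptation.** The closest work is [1], whose Appendix C contains the only earlier argument for the fair guarantee that we know. It converts error into a utility and invokes [2, Theorem 3.2] to conclude that the best fair rule ignores independent features. That step is the reason for its density condition and for its exclusion of equalized odds. Our proof removes the step. Separately, Maity et al. [9] analyze fair learning under changing group proportions through the vector of group errors, a viewpoint we share.

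## 3 Problem setup

The variables are covariates $\mathbf X$, a sensitive attribute $A\in\{a,d\}$, and an outcome $Y\in\{0,1\}$. Split $(\mathbf X,A)$ into selected features $\mathbf S$ and remaining features $\mathbf Z$. The source distribution is $Q$, and $q=Q(A=a)\in(0,1)$.

### 3.1 Fair classifier

A classifier is a measurable $\{0,1\}$-valued function $f(\mathbf S,\mathbf Z)$. Its error under $P$ is $R_P(f)=\mathbb E_P|f-Y|$. The same formula gives the error of a randomized rule, which takes values in $[0,1]$. In [1] the competitors are required to be continuous. Theorem 1 and its proof are unchanged if "classifier" is read throughout as continuous, as randomized, or as both.

**Fairness metrics.** For an event $E$, define the gap

$$\Delta_P(f)=\mathbb E_P[f\mid A=a,E]-\mathbb E_P[f\mid A=d,E].$$

The event depends on the metric:

- For demographic parity (DP), $E$ is the whole space.
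- For true positive rate equality (TPR), $E=\{Y=1\}$.
- For true negative rate equality (TNR), $E=\{Y=0\}$.
- Equalized odds (EO) uses both $\{Y=1\}$ and $\{Y=0\}$.

Given $\epsilon\ge0$, we call $f$ *fair under $P$* if $|\Delta_P(f)|\le\epsilon$ for each event of the metric. We consider only distributions under which the conditioning events have positive probability.

Let $\mathcal G$ be the set of classifiers that depend only on $\mathbf S$ and are fair under $Q$. The classifier proposed in [1] is

$$\tilde f^*\in\arg\min_{g\in\mathcal G}R_Q(g).\tag{1}$$

For a rule $g(\mathbf S)$, a group $i\in\{a,d\}$ and a proportion $\pi\in[0,1]$, write

$$L_i(g)=\mathbb E_Q\big[\,|g-Y|\;\big|\;A=i\big],\qquad L_\pi(g)=\pi L_a(g)+(1-\pi)L_d(g).$$

In particular, $R_Q(g)=L_q(g)$.

### 3.2 An illustrative example

Let a risk score $U\in[0,1]$ have density $2u$ in group $a$ and $2(1-u)$ in group $d$. Given $(U,A)$, let $Y=1$ with probability $U$. Take $\mathbf S=(U,A)$, $q=3/4$, and exact DP. Sites differ only in their group proportions, so the worst-case error of a rule is the larger of its two group errors.

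Both rules below predict 1 when $U$ exceeds a group-specific threshold, and both are fair at every site.

| Rule | Threshold in $a$ | Threshold in $d$ | $L_a$ | $L_d$ | Source error | Worst-case error |
|---|---|---|---|---|---|---|
| $\tilde f^*$ | $3/5$ | $1/5$ | 0.261 | 0.376 | 0.290 | 0.376 |
| Competitor | $1/\sqrt2$ | $1-1/\sqrt2$ | 0.305 | 0.305 | 0.305 | 0.305 |

The source optimum puts most of the cost of fairness on the smaller group. It therefore does poorly at sites where that group is large. Appendix A.2 verifies the entries.

## 4 Fair domain adaptation

Fix a $\sigma$-finite product measure $\mu$ dominating $Q$, and a version $\eta(\mathbf S)$ of $Q(Y=1\mid\mathbf S)$. Following [1], let $\mathcal P$ consist of all distributions $P\ll\mu$ that satisfy two assumptions.

**Assumption 1.** $P(Y=1\mid\mathbf S)=\eta(\mathbf S)$.

**Assumption 2.** For each group $i$ and each event $E$ of the metric, the law of $\mathbf S$ given $\{A=i\}\cap E$ is the same under $P$ and $Q$.

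The theorem in [1] also imposes a *density condition*: the conditional outcome $P(Y=1\mid\mathbf X,A)$ has a strictly positive density on $[0,1]$. We keep only its consequence that $0<\eta(\mathbf S)<1$ almost surely in each domain. For DP, Theorem 1 does not need even this.

For $\mathcal P'\subseteq\mathcal P$, let $\mathcal F(\mathcal P')$ be the set of classifiers that are fair under every member of $\mathcal P'$. The claim of [1], for DP, TPR and TNR, is

$$\tilde f^*\in\arg\min_{f\in\mathcal F(\mathcal P)}\ \sup_{P\in\mathcal P}R_P(f).\tag{2}$$

We first record why it must be amended. All proofs appear in Appendices A–C.

**Proposition 1.** *Claim (2) can fail under the density condition, with measurable or with continuous classifiers, in each of the following settings:*

1. *$A\in\mathbf S$, the metric is any of DP, TPR or TNR, and $\epsilon$ is any number in $[0,3/8)$.*
2. *$A\notin\mathbf S$ and the metric is exact DP, even if the group proportions are held fixed.*

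The argument in [1] ends with a distribution $P$ for which $R_P(f)\ge R_Q(\tilde f^*)$. This compares $f$ with the *source* error of $\tilde f^*$, whereas (2) concerns its *worst-case* error. In [7] one can finish by taking a supremum over $Q$, because the invariant predictor is the same for every source. The fair optimum (1) changes with $Q$.

### 4.1 Worst-case optimality

In view of Proposition 1, assume from now on that $A\in\mathbf S$. This holds for the feature sets selected in the experiments of [1]. Let $Q_\pi$ be the law of $(\mathbf S,Y)$ obtained by mixing the two source groups with weights $\pi$ and $1-\pi$.

**Lemma 1.** *Under any $P\in\mathcal P$, the law of $(\mathbf S,Y)$ is $Q_\pi$ with $\pi=P(A=a)$.*

For $0\le\alpha\le q\le\beta\le1$, put

$$\mathcal P_{\alpha,\beta}=\{P\in\mathcal P:\alpha\le P(A=a)\le\beta\}.$$

**Theorem 1 (Worst-case optimality).** *Let $A\in\mathbf S$ and $\epsilon\ge0$, and let the metric be DP, TPR, TNR or EO. If $g^*$ minimizes $\max\{L_\alpha,L_\beta\}$ over $\mathcal G$, then*

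$$g^*\in\arg\min_{f\in\mathcal F(\mathcal P_{\alpha,\beta})}\ \sup_{P\in\mathcal P_{\alpha,\beta}}R_P(f).$$

*In particular:*

1. *The classifier $\tilde f^*$ is worst-case optimal over all members of $\mathcal P$ that have the source's group proportions ($\alpha=\beta=q$).*
2. *Any minimizer of $\max\{L_a,L_d\}$ over $\mathcal G$ is worst-case optimal over the whole of $\mathcal P$ ($\alpha=0$, $\beta=1$).*

*Proof sketch.* The adversary may draw $\mathbf Z$ independently from any set of positive probability. So if $f$ is fair in every domain, almost every section $f(\cdot,\mathbf z)$ belongs to $\mathcal G$. No member of $\mathcal G$ improves on $g^*$, and the adversary can concentrate on sections that exhibit this.

### 4.2 When the source optimum suffices

Let $b_i=\mathbb E_Q[\min(\eta,1-\eta)\mid A=i]$. This is the least error that a rule based on $\mathbf S$ can have in group $i$.

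**Proposition 2.** *Let $A\in\mathbf S$. Claim (2) holds if either*

1. *$L_a(\tilde f^*)=L_d(\tilde f^*)$, or*
2. *$L_i(\tilde f^*)=b_i$ for the group $i$ with the larger error.*

*Conversely, suppose that the metric is DP, TPR or TNR, that all measurable classifiers are allowed, and that $\eta(\mathbf S)$ has no atoms under $Q$. Then (2) holds only in these two cases.*

The absence of atoms is weaker than the density condition as used in [1]. There the condition is applied to a distribution whose conditional outcome is $\eta(\mathbf S)$.

## 5 Limitations and discussion

**The class of competitors.** Lemma 1 of [1] says that all members of $\mathcal P$ have the same fair classifiers. This is true for functions of $\mathbf S$, but not for functions of $\mathbf Z$. For example, with binary $Z$, the rule $f=Z$ has gap 0 when $Z$ is independent noise and gap 1 when $Z=\mathbf 1[A=a]$. We therefore defined $\mathcal F(\mathcal P)$ by fairness in every domain. The other natural reading requires fairness only in the source. The counterexamples apply to that reading as well, and Appendix C.2 extends Theorem 1 to it under the hypotheses of the converse in Proposition 2.

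**Scope.** As in [1], the results concern population quantities and take the existence of a minimizer as given. They also rely on $\mathcal P$ containing every shift that the two assumptions allow. Against a smaller family, unstable features may be useful [8].

## 6 Conclusion and future work

Once the sensitive attribute is selected, the worst-case optimality of invariant features does not depend on the form of the optimal fair classifier. It follows because errors and fairness gaps are both averages over the discarded features. To guard against changing group proportions, the learner should minimize the larger group error, which can still be computed from the source distribution alone. We leave open the description of the optimal classifier when $A\notin\mathbf S$.

## Appendix A. Proposition 1: Counterexamples

### A.1 A Neyman–Pearson inequality

Let $A\in\mathbf S$. Put $w(u)=1$, $u$ or $1-u$ for DP, TPR or TNR respectively. In each case $\rho(u)=(1-2u)/w(u)$ is strictly decreasing on $(0,1)$ and vanishes at $1/2$.

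Write $\mathbb E_i$ for expectation under $Q(\cdot\mid A=i)$, and let $m_i=\mathbb E_i[w(\eta)]$. For any rule $g(\mathbf S)\in[0,1]$,

$$L_i(g)=\mathbb E_i[\eta+(1-2\eta)g],\qquad r_i(g):=\mathbb E_Q[g\mid A=i,E]=\frac{\mathbb E_i[w(\eta)g]}{m_i}.$$

Let $h_t=\mathbf 1[\eta>t]$. For $t\in(0,1)$, the product $w(\eta)(\rho(\eta)-\rho(t))(g-h_t)$ is nonnegative. Taking expectations gives

$$L_i(g)-L_i(h_t)\ \ge\ m_i\,\rho(t)\,\big(r_i(g)-r_i(h_t)\big).\tag{3}$$

If $\eta$ has no atoms, equality forces $g=h_t$ almost surely in group $i$.

### A.2 Shift in group proportions

Use the within-group distributions of Section 3.2, with $q$ to be chosen. Here $\eta=U$. In a domain with group proportion $\pi\in(0,1)$, its density is $2\pi u+2(1-\pi)(1-u)$. This is strictly positive on $[0,1]$, so the density condition holds. Integration gives

$$L_a(h_t)=\varphi(t),\qquad L_d(h_t)=\varphi(1-t),\qquad \varphi(t)=\tfrac13-t^2+\tfrac43t^3.$$

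The function $\varphi$ is strictly increasing on $[1/2,1]$.

*A family of fair rules.* Each rate $r_i(h_t)$ decreases continuously and strictly from 1 to 0. At $t=1/2$, the pair $(r_a,r_d)$ equals $(3/4,1/4)$ for DP, $(7/8,1/2)$ for TPR, and $(1/2,1/8)$ for TNR. Since $\epsilon<3/8$, there is a $t_0\in(0,1/2)$ with $r_d(h_{t_0})+\epsilon=r_a(h_{1/2})$.

For $t\in(t_0,1/2)$, define $\tau(t)\in(1/2,1)$ by

$$r_a(h_{\tau(t)})=r_d(h_t)+\epsilon.$$

Let $g_t$ use threshold $\tau(t)$ in group $a$ and threshold $t$ in group $d$. Its gap is exactly $\epsilon$.

As $t\downarrow t_0$, we have $\tau(t)\to1/2$. Hence $\tau(t)<1-t$ on some interval $(t_0,t_1)$ with $t_1<1/2$. On this interval, Lemma 1 shows that the worst-case error of $g_t$ is $\varphi(1-t)$, which strictly decreases in $t$. So no $g_t$ with $t\in(t_0,t_1)$ is worst-case optimal.

*Each of these rules is a source optimum.* Fix such a $t$. Since $\rho(\tau(t))<0<\rho(t)$, there is a $q\in(0,1)$ with

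$$\lambda:=-q\,m_a\,\rho(\tau(t))=(1-q)\,m_d\,\rho(t)>0.$$

Apply (3) in each group and add with weights $q$ and $1-q$. Every fair $g$ satisfies

$$L_q(g)-L_q(g_t)\ \ge\ \lambda\big(\epsilon-\Delta_Q(g)\big)\ \ge\ 0.$$

Thus $g_t$ is the solution of (1), unique up to null sets, and (2) fails.

For Section 3.2, take DP, $\epsilon=0$ and $t=1/5$. Then $\tau(t)=3/5$ and $q=3/4$, and the group errors are $98/375$ and $141/375$. The competitor accepts half of each group and has error $\varphi(1/\sqrt2)=\sqrt2/3-1/6$ in both.

### A.3 Sensitive attribute not selected

Take exact DP, $\mathbf S=U$ and $q=1/2$. Let $\sigma(u)=\operatorname{sign}(u-1/2)$. Give $U\in[0,1]$ density $1+\sigma/5$ in group $a$ and $1-\sigma/5$ in group $d$, and let $Q(Y=1\mid U,A)=U$. Then $U$ is uniform under $Q$, so the density condition holds.

A rule $g(U)$ is fair exactly when $\int_0^1\sigma g=0$. For such a rule,

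$$R_Q(g)=\frac12+\int_0^1\Big(1-2u+\frac{\sigma(u)}2\Big)g(u)\,du\ \ge\ \frac12-\frac1{16}-\frac1{16}=\frac38.$$

The bound comes from integrating the bracket over $(1/4,1/2)\cup(3/4,1)$, where it is negative. The indicator of this set is fair and attains the bound.

Now let $f(U,A)$ use threshold $7/12$ in group $a$ and $5/12$ in group $d$. Under every $P\in\mathcal P$, it accepts half of each group and so is fair. It differs from $\mathbf 1[U>1/2]$ with probability $1/10$, and the latter rule has error $\mathbb E_P\min(U,1-U)=1/4$. Therefore

$$\sup_{P\in\mathcal P}R_P(f)\le\frac7{20}<\frac38=R_Q(\tilde f^*).$$

This refutes (2) for $\mathcal P$ and for every subfamily that contains $Q$.

### A.4 Continuous classifiers

Each counterexample compares two rules with finitely many thresholds. Add to $\mathbf S$ a discrete feature $K$ recording which of the resulting intervals contains $U$, and give it counting measure in $\mu$. Errors, gaps and conditional outcomes are unchanged. Both rules are now functions of the discrete pair $(K,A)$, so they are continuous on the product feature space. The source optimum over all rules is then also a source optimum over continuous rules, and the same competitor beats it. ∎

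## Appendix B. Theorem 1: Worst-case optimality

*Proof of Lemma 1.* Since $A\in\mathbf S$, Assumption 1 reduces the claim to $P(d\mathbf s\mid A=i)=Q(d\mathbf s\mid A=i)$. For DP this is Assumption 2. For TPR and EO, Assumption 2 and Bayes' rule say that $\eta(\mathbf s)P(d\mathbf s\mid A=i)$ and $\eta(\mathbf s)Q(d\mathbf s\mid A=i)$ are proportional. Dividing by $\eta>0$ gives two proportional probability measures, which must be equal. For TNR, use $1-\eta$. ∎

*Proof of Theorem 1.* Let $v=\max\{L_\alpha(g^*),L_\beta(g^*)\}$. By Lemma 1, $g^*$ is fair and has error at most $v$ throughout $\mathcal P_{\alpha,\beta}$. We show that every $f\in\mathcal F(\mathcal P_{\alpha,\beta})$ has worst-case error at least $v$.

Write $f_{\mathbf z}=f(\cdot,\mathbf z)$, and let $\nu$ be the source law of $\mathbf Z$. For $\pi\in[\alpha,\beta]\cap(0,1)$ and a set $B$ with $\nu(B)>0$, consider

$$P=Q_\pi\otimes\nu(\cdot\mid B).$$

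Each factor is absolutely continuous with respect to the corresponding marginal of $Q$, so $P\ll\mu$. Within each group, $(\mathbf S,Y)$ has its source law. Hence $P\in\mathcal P_{\alpha,\beta}$. By Fubini's theorem,

$$\Delta_P(f)=\int\Delta_Q(f_{\mathbf z})\,\nu(d\mathbf z\mid B),\qquad R_P(f)=\int L_\pi(f_{\mathbf z})\,\nu(d\mathbf z\mid B).\tag{4}$$

The sets $\{\mathbf z:\Delta_Q(f_{\mathbf z})>\epsilon\}$ and $\{\mathbf z:\Delta_Q(f_{\mathbf z})<-\epsilon\}$ are $\nu$-null. Otherwise, taking one of them as $B$ in (4) would make $f$ unfair under $P$. This holds for each event of the metric, so $f_{\mathbf z}\in\mathcal G$ for almost every $\mathbf z$.

By the choice of $g^*$, it follows that $\max\{L_\alpha(f_{\mathbf z}),L_\beta(f_{\mathbf z})\}\ge v$ almost everywhere. So for some $\pi\in\{\alpha,\beta\}$, the set $B=\{\mathbf z:L_\pi(f_{\mathbf z})\ge v\}$ has positive measure, and (4) gives $R_P(f)\ge v$. If this $\pi$ is 0 or 1, keep $B$ and approach $\pi$ from inside the interval. The error in (4) is affine in $\pi$, so its supremum is still at least $v$. ∎

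## Appendix C. Proposition 2: Optimality of the source solution

### C.1 Proof of the characterization

*Sufficiency.* Write $M=\max\{L_a,L_d\}$ and let $g\in\mathcal G$. In the first case,

$$M(g)\ge L_q(g)\ge L_q(\tilde f^*)=M(\tilde f^*).$$

In the second case, $M(g)\ge b_i=M(\tilde f^*)$. Either way $\tilde f^*$ minimizes $M$ over $\mathcal G$, and Theorem 1 gives (2).

*Removing randomization.* Assume the hypotheses of the converse, and let $g(\mathbf S)$ be a fair randomized rule. Since $\eta$ has no atoms, $r_i(h_t)$ is continuous in $t$ and runs from 1 to 0. If $0<r_i(g)<1$, replace $g$ in group $i$ by a threshold rule with the same rate. By (3), this does not increase $L_i$. If $r_i(g)\in\{0,1\}$, then $g$ already equals that constant almost surely in the group. Thus some $g'\in\mathcal G$ has $L_i(g')\le L_i(g)$ in both groups.

*Necessity.* Suppose that neither case holds. By symmetry, assume $L_d(\tilde f^*)>L_a(\tilde f^*)$ and $L_d(\tilde f^*)>b_d$. Let $h$ equal $h_{1/2}$ in group $d$ and the constant $r_d(h_{1/2})$ in group $a$. Then $\Delta_Q(h)=0$ and $L_d(h)=b_d$.

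For small $\theta>0$, the rule $g=(1-\theta)\tilde f^*+\theta h$ is fair, and both of its group errors are below $L_d(\tilde f^*)$. Removing randomization gives $g'\in\mathcal G$ with $M(g')<M(\tilde f^*)$. By Lemma 1, $g'$ is fair throughout $\mathcal P$ and has smaller worst-case error than $\tilde f^*$. So (2) fails. ∎

### C.2 Competitors that are fair only in the source

Keep the hypotheses of the converse, and suppose only that $f(\mathbf S,\mathbf Z)$ is fair under $Q$. Put

$$\kappa(d\mathbf z\mid\mathbf s)=Q(d\mathbf z\mid\mathbf S=\mathbf s,E),\qquad g(\mathbf s)=\int f(\mathbf s,\mathbf z)\,\kappa(d\mathbf z\mid\mathbf s).$$

Since $Q(E\mid\mathbf S)>0$ almost surely and $Q\ll\mu$, the kernel $\kappa$ is defined and has a density for almost every $\mathbf s$. Since $A\in\mathbf S$, we have $\Delta_Q(g)=\Delta_Q(f)$, so $g$ is fair. Let $g'\in\mathcal G$ be obtained from $g$ by removing randomization.

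For $\pi\in[\alpha,\beta]\cap(0,1)$, the distribution $P=Q_\pi(d\mathbf s,dy)\,\kappa(d\mathbf z\mid\mathbf s)$ lies in $\mathcal P_{\alpha,\beta}$, and

$$R_P(f)=L_\pi(g)\ge L_\pi(g').$$

Taking the supremum over $\pi$ shows that the worst-case error of $f$ is at least $\max\{L_\alpha(g'),L_\beta(g')\}\ge v$. Hence $g^*$ is also optimal against this larger class of competitors. ∎
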